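\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\cE{{\mathcal E}}
\def\cP{{\mathcal P}}
\def\1{{\mathbf 1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]

\title{\bf Distortion mismatch for the limiting grids\\ of the Lloyd algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limiting grids of the Lloyd algorithm are stationary, but they need not be optimal, even locally. We show that stationarity alone forces the quantization error to spread out, and we determine by how much. In dimension $d\ge2$, wherever the input density is positive and Lipschitz, the local $L^s$-error of every stationary grid is at most a constant times its local quadratic error for all $s<3d/(d-1)$. The radius of its largest hole is at most of the order of the quadratic error raised to the power $3/(d+2)$. For Gaussian inputs and their finite mixtures, the global $L^s$-bound holds for all $s<3$, whatever the dimension, and comes with a lower bound on the radius of the grid. All these exponents are sharp.
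\end{abstract}

\section{Introduction}

A Centroidal Voronoi Tessellation (CVT) is a Voronoi tessellation in which every generator is the center of mass of its own cell. Let $X$ be a square integrable random vector in $\R^d$, $d\ge 2$, with distribution $\mu$, and let $\Gamma\subset\R^d$ be a finite set, or \emph{grid}. We denote by $\xi\mapsto\widehat\xi$ a Borel nearest neighbour projection on $\Gamma$ and set
\[
D(\xi)={\rm dist}(\xi,\Gamma)=|\xi-\widehat\xi\,|,\qquad e_s(\Gamma)=\|D(X)\|_s .
\]
The grid generates a CVT, and is called \emph{stationary}, when
\begin{equation}\label{eq:stat}
\E\big(X\,|\,\widehat X\big)=\widehat X .
\end{equation}

Lloyd's algorithm looks for such grids by repeatedly moving each generator to the center of mass of its cell. This never increases the quadratic error $e_2$. Emelianenko, Ju and Rand~\cite{EJR} proved that its limit points are non-degenerate for positive densities on bounded convex sets. Pag\`es and Yu~\cite{PY} treated distributions which have a convex, possibly unbounded, support and charge no hyperplane. They showed that the limiting grids of a bounded run are stationary and of full size, and that the splitting initialization makes the run bounded. Convergence of the whole sequence is known for globally subanalytic densities with compact convex support~\cite{PCP}.

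\medskip
As pointed out in~\cite{PY}, a limiting grid may fail to be a local minimum of $e_2$. Yet the available information on the geometry of quantizers concerns \emph{optimal} grids. This is true of the radius estimates~\cite{PS} on which the bounded variant of the algorithm in~\cite{PY} is built. It is also true of the estimates on the size and energy of the cells~\cite{Gru,GLP2}, and of the \emph{distortion mismatch} theorem of Graf, Luschgy and Pag\`es~\cite{GLP}. The latter controls the remainders of higher order cubature formulas. It implies that optimal quadratic grids satisfy $e_s\le Ce_2$ for $s<d+2$ if $\mu$ is Gaussian, and for every $s$ if $\mu$ is uniform on a convex body. Its proof compares the grid with competitors having one point more or less, which gives nothing at a saddle point.

This leads to the following question: \emph{how much of this theory holds for every grid that Lloyd's algorithm can return?} The error cannot be bounded in terms of the number $N$ of generators, since $N$ equal parallel strips form a CVT of the unit square. The natural yardstick is the quadratic error of the grid itself, which is the quantity that the algorithm decreases. To our knowledge, the question has not been studied before.

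\medskip
We answer it with sharp exponents. Locally, the mismatch bound holds for all stationary grids if and only if
\[
s<s_d:=\frac{3d}{d-1},
\]
that is, $s<6$ in the plane. For the normal distribution, it holds globally for all stationary grids if and only if $s<3$.

Here is an informal explanation. If $S$ denotes the local covariance matrix of $X-\widehat X$ and $\mu$ is uniform, then~\eqref{eq:stat} says that the field $(\tr S)I+2S$ is divergence free at scales larger than the cells. Since $S\ge0$, this field is uniformly elliptic, however elongated the cells may be. Such fields are known to gain integrability, by the work of Fabes and Stroock~\cite{FS}, Serre~\cite{Ser}, and Guerra, Rai\c t\u a and Schrecker~\cite{GRS}. The exact gain is the subject of Pucci's conjecture~\cite{Puc}. It was proved in the plane by Astala, Iwaniec and Martin~\cite{AIM}, and recently in all dimensions by Chen, Trudinger and Wang~\cite{CTW} and by Hung and Wu~\cite{HW}. Our contribution is to find this structure in an arbitrary CVT, to carry it down to the scale of the cells with no assumption on their shapes, and to show that actual CVTs attain the extremal exponents.

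\medskip
Section~\ref{sec:2} contains the local estimates and the examples which saturate them. Section~\ref{sec:3} deals with Gaussian tails and with the radius. The test functions used in Section~\ref{sec:2} are constructed in the Appendix.

\medskip
\noindent{\sc Notations:} $\bullet$ $(\cdot\,,\cdot)$ is the Euclidean inner product, $B(x,t)$ an open ball, $B_t=B(0,t)$ and $\jb{\xi}=1+|\xi|$. For a matrix, $|A|$ is the operator norm.

\noindent$\bullet$ $[g]_{s,B}$ is the $L^s$-norm of $g$ for the uniform probability on the ball $B$.

\noindent$\bullet$ For a $d\times d$ matrix $A$, we set $\cP(A)=\tr A+2\min_{|z|=1}(z,Az)$. The function $\cP$ is concave, positively homogeneous and Lipschitz, and $\cP(A)\le(1+\frac2d)\tr A$.

\section{Local estimates for stationary grids}\label{sec:2}

\subsection{The main result}

\begin{Thm}\label{thm:main}
Let $\Gamma$ be a stationary grid for $\mu$. Assume that, on a ball $B(a,6r)$, $\mu$ has a positive density $\rho$ such that $\log\rho$ is $\frac1r$-Lipschitz. Set $\cE=[D]_{2,B(a,6r)}$.

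\smallskip
\noindent$(a)$ \emph{Mismatch:} for every $s\in(2,s_d)$,
\[
[D]_{s,B(a,r)}\le C_{d,s}\,\cE .
\]
\noindent$(b)$ \emph{Holes:}
\[
\sup_{B(a,r)}D\le C_d\Big(\cE+r\,(\cE/r)^{\frac3{d+2}}\Big).
\]
\noindent$(c)$ \emph{Sharpness:} there are convex polytopes $\mathbf U_n\supset B_1$ and grids $\Gamma_n$, stationary for the uniform distribution on $\mathbf U_n$, such that, with $a=0$, $r=\frac16$ and some $c>0$,
\[
\cE_n\to0,\qquad [D_n]_{s_d,B_r}\ge c\,\cE_n\Big(\log\frac1{\cE_n}\Big)^{1/s_d},\qquad D_n(0)\ge c\,\cE_n^{\frac3{d+2}} .
\]
\end{Thm}

\noindent{\bf Remarks.} $\bullet$ The constants depend neither on $\mu$ nor on the size of $\Gamma$. Without stationarity, $(a)$ fails for every $s>2$ and the exponent in $(b)$ drops to $\frac2{d+2}$, as one sees by removing a ball from a very fine grid.

\smallskip
\noindent$\bullet$ If $\mu$ has a positive Lipschitz density on a closed box $\mathbf U$, its support, the estimates are global. Every stationary grid $\Gamma\subset\mathbf U$ then satisfies
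\[
e_s(\Gamma)\le C_{\mu,s}\,e_2(\Gamma)\quad(s<s_d),\qquad \sup_{\mathbf U}D\le C_\mu\,e_2(\Gamma)^{\frac3{d+2}} .
\]
Indeed, reflecting $\mu$ and $\Gamma$ in the faces gives a stationary grid for a positive Lipschitz density on $3^d$ copies of $\mathbf U$, and $\mathbf U$ is covered by finitely many admissible balls.

\subsection{A balance identity}

Stationarity enters the proofs through the following identity.

\begin{Lem}\label{lem:id}
Let $v$ be a Lipschitz vector field, compactly supported in an open set on which $\mu$ has a locally Lipschitz density $\rho$. If $\Gamma$ is stationary, then
\begin{equation}\label{eq:id}
\int D^2\dv(\rho v)\,d\xi+2\int\big(\xi-\widehat\xi,\,v(\xi)-v(\widehat\xi\,)\big)\,\mu(d\xi)=0 .
\end{equation}
\end{Lem}

\begin{proof}
The function $D^2$ is locally Lipschitz, with gradient $2(\xi-\widehat\xi\,)$ a.e. Hence the first integral equals $-2\,\E\,(X-\widehat X,v(X))$. Moreover $\E\,(X-\widehat X,v(\widehat X))=0$ by~\eqref{eq:stat}.
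\end{proof}

We will also use that Voronoi cells are convex, so that
\begin{equation}\label{eq:seg}
D(y)=|y-\widehat\xi\,|\quad\mbox{for every }y\in[\widehat\xi,\xi].
\end{equation}

Until the end of Section~\ref{sec:upper}, we assume that $a=0$, $r=1$ and $\rho(0)=1$. This is achieved by a similarity and by multiplying $\mu$ by a constant. Let $\delta\in(0,\frac1{100})$ be a small parameter, to be chosen in terms of $d$ and $s$. Unless otherwise stated, the constants $c,C$ depend only on $d$, and $C_\delta$ depends on $d$ and $\delta$.

Suppose that $D>\delta^3$ somewhere in $\overline B_5$. Since $D$ is $1$-Lipschitz, $\cE\ge1/C_\delta$ and $\sup_{B_1}D\le\cE+7\le C_\delta\cE$. Claims $(a)$ and $(b)$ follow in that case. We may therefore assume that
\[
D\le\delta^3\quad\mbox{on }\overline B_5 .
\]
We introduce a slowly varying length which dominates the size of the cells:
\begin{equation}\label{eq:ell}
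\ell(x)=\max_{y\in\overline B_5}\Big(\frac{D(y)}\delta-\delta|x-y|\Big),\qquad x\in\overline B_5 .
\end{equation}
It is $\delta$-Lipschitz, it is positive because $\Gamma$ is finite, and it satisfies $D\le\delta\ell$ and $\ell\le\delta^2$. Finally, we set
\[
w=D^2\rho+\delta^{-d}\cE^2,\qquad W_x(t)=\int_{B(x,t)}w .
\]

Let $v$ be Lipschitz and supported in $\overline B_4$. By~\eqref{eq:seg}, $\widehat\xi\in\overline B_4$ implies $\xi\in B_5$, so both integrals in~\eqref{eq:id} may be taken over $B_5$. Since $|\nabla\rho|\le\rho$, we get
\begin{equation}\label{eq:basic}
\int_{B_5}w\,\cP(\nabla v)\le\int_{B_5}w\,\big(|v|+2R_v\big),\qquad
R_v(\xi):=\frac{\big|v(\widehat\xi\,)-v(\xi)-\nabla v(\xi)(\widehat\xi-\xi)\big|}{|\widehat\xi-\xi|}.
\end{equation}
The constant part of $w$ is harmless here, because $\int\cP(\nabla v)\le(1+\frac2d)\int\dv v=0$.

We first test~\eqref{eq:basic} with radial fields. Let $\psi(u)=(1-u^2)_+^{8(d+3)}$ and
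\[
I_x(t)=\int w(\xi)\,\psi\Big(\frac{|\xi-x|}t\Big)d\xi,\qquad h_x(t)=\sup_{B(x,2t)}D .
\]

\begin{Lem}\label{lem:rad}
If $\delta$ is small enough, depending on $d$, then for every $x\in\overline B_3$:

\smallskip
\noindent$(a)$ $(d+2)I_x(t)-3tI_x'(t)\le C\big(t+h_x(t)/t\big)W_x(2t)$ for $\ell(x)\le t\le1$.

\smallskip
\noindent$(b)$ $W_x(2t)\le C\,W_x(t)$ for $\ell(x)/4\le t\le1$.
\end{Lem}

\begin{proof}
$(a)$ Let $\ell(x)\le t\le 1$, $u=|\xi-x|/t$ and $v(\xi)=\psi(u)(\xi-x)$. On $B_5$ we have $D(\xi)\le\delta t+\delta^2|\xi-x|$. Hence $h_x(t)\le2\delta t$, and $R_v$ vanishes outside $B(x,2t)$. Moreover $|v|\le t$, and $R_v\le CD/t$ by Taylor's formula. The symmetric matrix $\nabla v$ has the eigenvalue $\psi$, with multiplicity $d-1$, and the eigenvalue $\psi+u\psi'\le\psi$. Thus
\[
\cP(\nabla v)=(d+2)\psi+3u\psi',\qquad \cP(-\nabla v)=-(d+2)\psi-u\psi' .
\]
The first formula and~\eqref{eq:basic} give $(a)$.

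\smallskip
\noindent$(b)$ By the choice of $\psi$, $\cP(-\nabla v)\ge\psi$ when $u\ge\frac14$, and $\cP(-\nabla v)\ge-(d+2)$ everywhere. We apply~\eqref{eq:basic} to $-v$, with $4t$ in place of $t$. This gives
\[
W_x(2t)\le C_1W_x(t)+C_1\delta\,W_x(8t),\qquad \ell(x)/4\le t\le\delta/4 .
\]
For $\delta/4\le t\le1$, the constant part of $w$ gives $W_x(2t)\le C_0W_x(t)$, with $C_0$ independent of $\delta$. Let $C_2=\max(C_0,2C_1)$ and assume that $C_1C_2^2\delta\le\frac12$. If $(b)$ holds with constant $C_2$ at the radii $2t$ and $4t$, the last term above is at most $\frac12W_x(2t)$. Then $(b)$ holds at the radius $t$ with the same constant, and we conclude by downward induction on the dyadic scales.
\end{proof}

The fields needed for the mismatch bound are too rough for $R_v$ to be small. The next lemma removes this term, at the cost of averaging $w$ at the scale $\ell$.

\begin{Lem}\label{lem:reg}
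There is a continuous function $\widetilde w$ on $\overline B_3$ such that
\begin{equation}\label{eq:wt}
\int_{B_3}\widetilde w\le C_\delta\,\cE^2,\qquad \widetilde w(x)\ge c\,\ell(x)^{-d}\,W_x\big(4\ell(x)\big),
\end{equation}
and such that every Lipschitz field $v$ with compact support in $B_3$ satisfies
\begin{equation}\label{eq:key}
\int\widetilde w\,\cP(\nabla v)\le C\int\widetilde w\,\big(\delta|\nabla v|+|v|\big).
\end{equation}
\end{Lem}

\begin{proof}
Let $\omega$ be a smooth probability density, supported in $B_1$ and positive on $\overline B_{1/2}$. Set
\[
\widetilde w(x)=\int_{B_4}w(\xi)\,\ell(\xi)^{-d}\,\omega\Big(\frac{x-\xi}{\ell(\xi)}\Big)d\xi .
\]
If $|x-\xi|\le2\max(\ell(x),\ell(\xi))$, then $\frac12\le\ell(\xi)/\ell(x)\le2$. Hence $\widetilde w(x)\ge c\,\ell(x)^{-d}W_x(\ell(x)/4)$, and~\eqref{eq:wt} follows from Fubini's theorem and Lemma~\ref{lem:rad}$(b)$.

For $g$ supported in $B_3$ and $\xi\in B_4$, write
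\[
Ag(\xi)=\int g\big(\xi+\ell(\xi)y\big)\omega(y)\,dy,\qquad A^+g(\xi)=[g]_{1,B(\xi,2\ell(\xi))},
\]
and extend both functions by $0$. By Fubini's theorem and~\eqref{eq:wt},
\begin{equation}\label{eq:fub}
\int w\,Ag=\int\widetilde w\,g,\qquad \int w\,A^+g\le C\int\widetilde w\,|g| .
\end{equation}

We apply~\eqref{eq:basic} to the Lipschitz field $Av$. Write $Av(\xi)=F(\xi,\ell(\xi))$, where $F(\xi,t)=\int v(\xi+ty)\omega(y)dy$. Fix $\xi\in B_4$. When $|\xi'-\xi|$ and $|t-\ell(\xi)|$ are at most $\ell(\xi)/4$, we have
\[
|\partial_tF(\xi',t)|+\ell(\xi)\,|\nabla_\xi^2F(\xi',t)|\le C\,A^+(\nabla v)(\xi).
\]
As $\ell$ is $\delta$-Lipschitz, it follows that, for $|\xi'-\xi|\le\delta\ell(\xi)$,
\[
\big|Av(\xi')-Av(\xi)-A(\nabla v)(\xi)\,(\xi'-\xi)\big|\le C\delta\,|\xi'-\xi|\,A^+(\nabla v)(\xi).
\]
Letting $\xi'\to\xi$, and then taking $\xi'=\widehat\xi$, we obtain
\[
|\nabla Av-A(\nabla v)|+R_{Av}\le C\delta\,A^+(\nabla v)\quad\mbox{a.e.}
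\]
Since $\cP$ is concave and Lipschitz, $\cP(\nabla Av)\ge A\big(\cP(\nabla v)\big)-C\delta A^+(\nabla v)$. Also $|Av|\le CA^+v$. Now~\eqref{eq:basic} and~\eqref{eq:fub} give~\eqref{eq:key}.
\end{proof}

\subsection{The upper bounds}\label{sec:upper}

Let $k_d=\frac{3d}{d+2}$ be the conjugate exponent of $s_d/2$. In the next statement, periodic means $8\Z^d$-periodic, and norms are taken over one period.

\begin{Pro}[Test functions]\label{pro:test}
Let $k>k_d$. There are $c_0>0$ and $C$, depending on $d$ and $k$, with the following property. For every smooth periodic $f\ge0$, there are $m\ge0$ and a periodic $\phi\in C^{1,1}$ such that $M=mI+\nabla^2\phi$ satisfies
\[
\cP(M)\ge f+c_0|M|\quad\mbox{a.e.},\qquad m+\|\nabla\phi\|_3\le C\|f\|_k .
\]
\end{Pro}

The number $k_d$ is Pucci's exponent for matrices of trace $1$ that are bounded below by $I/(d+2)$. The proposition is a periodic counterpart of the results of~\cite{AIM,CTW,HW}, and we claim no novelty for its exponent. A maximum principle requires $k>d/2$, which is too restrictive here when $d\ge5$, and we also need the gradient bound. We therefore give a full proof in the Appendix.

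\begin{proof}[Proof of Theorem~\ref{thm:main}$(a)$ and $(b)$]
Let $x\in B_1$ and let $y$ attain the maximum in~\eqref{eq:ell}. Then $D(y)=\delta\ell(x)+\delta^2|x-y|\ge\delta\ell(y)\ge D(y)$. Hence
\begin{equation}\label{eq:contact}
D(x)\le D(y)=\delta\ell(y),\qquad |x-y|\le\ell(y)/\delta\le\delta .
\end{equation}
Note also that $w\ge cD(y)^2$ on $B(y,D(y)/2)$.

\smallskip
\noindent$(a)$ Choose $k\in(k_d,3)$ such that $q=\frac k{k-1}\ge\frac s2$. Choose $\delta$ so small that $C\delta\le c_0$, where $C$ is the constant in~\eqref{eq:key}. In the rest of $(a)$, constants may depend on $s$. Since $q>\frac32$, there is $b>1$ such that $\frac23=(1-\frac1b)\frac1q+\frac1b$.

Let $0\le\zeta\le1$ be smooth, equal to $1$ on $B_2$ and compactly supported in $B_3$. Given $f$, apply~\eqref{eq:key} to $v(\xi)=\zeta(\xi)^b\big(m\xi+\nabla\phi(\xi)\big)$. We have
\[
|v|+|\nabla v-\zeta^bM|\le C\zeta^{b-1}(m+|\nabla\phi|),
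\]
so Proposition~\ref{pro:test} gives
\[
\int\zeta^b\,\widetilde w\,f\le C\int\zeta^{b-1}\,\widetilde w\,(m+|\nabla\phi|)\le C\,\|\zeta^{b-1}\widetilde w\|_{3/2}\,\|f\|_k .
\]
By duality and H\"older's inequality,
\[
\|\zeta^b\widetilde w\|_q\le C\|\zeta^{b-1}\widetilde w\|_{3/2}\le C\,\|\zeta^b\widetilde w\|_q^{1-\frac1b}\,\|\widetilde w\|_{L^1(B_3)}^{\frac1b}.
\]
All these norms are finite, and so $\|\widetilde w\|_{L^q(B_2)}\le C\cE^2$.

By~\eqref{eq:wt} and~\eqref{eq:contact}, $\widetilde w\ge c\,\delta^dD(y)^2$ on $B(y,\ell(y))$. This ball lies in $B_2\cap B(x,2\ell(y)/\delta)$. Therefore the Hardy--Littlewood maximal function of $\widetilde w\1_{B_2}$ at $x$ is at least $c\,\delta^{2d}D(x)^2$. The maximal theorem yields $\|D^2\|_{L^q(B_1)}\le C\cE^2$.

\smallskip
\noindent$(b)$ Here $\delta$ is fixed in terms of $d$ only. For $\ell(y)\le t\le1$, set $Y(t)=t\,I_y(t)^{-1/(d+2)}$. Lemma~\ref{lem:rad}$(b)$ gives $W_y(2t)\le CI_y(t)$. Since $D$ is $1$-Lipschitz and $h_y(t)\le t$, we also have $h_y(t)^{d+2}\le CW_y(2t)$. Thus $h_y(t)/t\le C/Y(t)$, and Lemma~\ref{lem:rad}$(a)$ becomes
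\[
tY'\le\tfrac23Y+CtY+C,\qquad\mbox{whence}\qquad\big(t^{-2/3}e^{-Ct}\,Y\big)'\le Ct^{-5/3}.
\]
By~\eqref{eq:contact}, $I_y(\ell(y))\ge c\,\ell(y)^{d+2}$, that is, $Y(\ell(y))\le C$. Integrating, we get $Y(1)\le C\ell(y)^{-2/3}$. On the other hand, $I_y(1)\le C\cE^2$ gives $Y(1)\ge c\,\cE^{-2/(d+2)}$. Consequently $D(x)\le\delta\ell(y)\le C\cE^{3/(d+2)}$.
\end{proof}

\subsection{Concentric grids}

The extremal grids are carried by concentric spheres. To make them exactly stationary, we use a classical observation of Lindel\"of on circumscribed polytopes of least volume.

\begin{proof}[Proof of Theorem~\ref{thm:main}$(c)$]
{\sc Step 1} (the radii). Let $r_1<\dots<r_n$ be an optimal, hence stationary, grid for the density $d\,t^{d-1}$ on $[0,1]$. Denote its cells by $[t_{j-1},t_j]$. Set $b_0=r_1$ and $b_j=t_j-r_j$, so that $r_j-t_{j-1}=b_{j-1}$.

The density is increasing, so $b_j\le b_{j-1}$ and the lengths of the cells are non-increasing. Hence $u_j:=t_j/t_{j-1}-1\le\frac1{j-1}$ for $j\ge2$. The centroid of $[1,1+u]$ for the weight $t^{d-1}$ is $1+\frac u2+\frac{d-1}{12}u^2+O(u^3)$. By scaling, uniformly in $n$ and $j\ge 2$,
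\[
\log\frac{b_j}{b_{j-1}}=-\frac{d-1}3\,\log\frac{t_j}{t_{j-1}}+O(u_j^2).
\]
The errors are summable and $b_1=t_1/(d+1)$. With constants depending only on $d$, we obtain
\[
t_j-t_{j-1}\asymp b_j\asymp\eta\,t_j^{-\frac{d-1}3},\qquad\eta:=t_1^{\frac{d+2}3}.
\]
In particular $n\eta\le C$, so $\eta\to0$. Let $\Delta(t)=\min_j|t-r_j|$. For fixed $s$ and $R\in(0,1]$, and for large $n$, summation over the cells gives
\[
\int_0^R\Delta(t)^s\,t^{d-1}dt\asymp t_1^{s+d}+\eta^s\int_{t_1}^Rt^{(d-1)(1-\frac s3)}dt .
\]
This is of order $\eta^2$ for $s=2$, and of order $\eta^{s}\log\frac1\eta$ for $s=s_d$. Moreover $\Delta(0)=r_1\asymp\eta^{3/(d+2)}$.

\smallskip
\noindent{\sc Step 2} (the directions). For large $p$, choose at most $p$ distinct unit vectors $z_i$ which minimize the volume of $\mathbf U=\{\xi:\max_i(\xi,z_i)\le1\}$. A minimizer exists by compactness and Fatou's lemma. Let $F_i$ be the facet which touches the unit sphere at $z_i$. Moving $z_i$ with velocity $\dot z\perp z_i$ changes the volume at the rate $-\int_{F_i}(\xi,\dot z)$. This rate vanishes, so $z_i$ is the centroid of $F_i$.

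Let $\Gamma=\{r_jz_i\}_{i,j}$. To minimize $|\xi-r_jz_i|^2=|\xi|^2-2r_j(\xi,z_i)+r_j^2$, one first maximizes $(\xi,z_i)$ and then takes the $r_j$ nearest to this maximum. Hence the cell of $r_jz_i$ in $\mathbf U$ is $\bigcup_{t_{j-1}\le t\le t_j}tF_i$. Its centroid is $r_jz_i$, so $\Gamma$ is stationary for the uniform distribution on $\mathbf U$.

As $p\to\infty$, the minimal volume tends to that of $B_1$. If a spherical cap of center $z$ and angle $\alpha<\frac\pi2$ contains no $z_i$, then $\mathbf U$ contains the convex hull of $B_1$ and $z/\cos\alpha$. Thus the $z_i$ become dense in the sphere, and $D(\xi)\to\Delta(|\xi|)$ uniformly on $B_1$. Taking $p=p(n)$ large enough, we conclude by Step~1.
\end{proof}

\section{Unbounded inputs: global mismatch and radius}\label{sec:3}

We now assume that $\mu$ has a density $\rho=e^{-V}$, where $V\in C^2(\R^d)$ satisfies, for some $K>0$,
\begin{equation}\label{eq:G}
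-K\jb{\xi}^2I\le\nabla^2V(\xi)\le KI,\qquad\big(\xi,\nabla V(\xi)\big)\ge K^{-1}|\xi|^2-K .
\end{equation}
This covers every finite mixture $\sum_je^{-V_j}$ of non-degenerate Gaussian distributions. Indeed, under the weights $e^{V-V_j}$, $\nabla V$ is the mean of the $\nabla V_j$, and $\nabla^2V$ is the mean of the $\nabla^2V_j$ minus the covariance of the $\nabla V_j$.

\begin{Thm}\label{thm:gauss}
Assume~\eqref{eq:G} and let $s,\kappa\in(2,3)$. There is a constant $C=C_{\mu,s,\kappa}$ such that $(a)$ and $(b)$ hold for every stationary grid $\Gamma$.

\smallskip
\noindent$(a)$ \emph{Mismatch:} $e_s(\Gamma)\le C\,e_2(\Gamma)$.

\smallskip
\noindent$(b)$ \emph{Radius:} $D(\xi)\le\jb{\xi}^{-2}$ at every point where $\rho(\xi)\ge C\,e_2(\Gamma)^\kappa$.

\smallskip
\noindent$(c)$ \emph{Sharpness:} for $\mu={\cal N}(0;I_d)$, $(a)$ fails for $s=3$ and $(b)$ fails for every $\kappa>3$.
\end{Thm}

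\noindent{\bf Remarks.} $\bullet$ By~\cite[Theorem 2.1]{PY}, every limiting grid $\Gamma^{(\infty)}$ of a bounded Lloyd run started at $\Gamma^{(0)}$ is stationary. Hence
\[
e_s(\Gamma^{(\infty)})\le C\,e_2(\Gamma^{(0)}),\qquad s<3 .
\]
Starting grids with the optimal quadratic rate $N^{-1/d}$ thus lead to limiting grids with the optimal rate in $L^s$, whichever critical points are reached.

\smallskip
\noindent$\bullet$ For ${\cal N}(0;I_d)$, $(b)$ says that every stationary grid fills a ball of radius $(1-o(1))\sqrt{6\log(1/e_2)}$ as $e_2\to0$. By $(c)$, the constant $6$ is the best possible in every dimension.

\begin{proof}
Constants may now depend on $\mu$, $s$ and $\kappa$. From~\eqref{eq:G} we get
\[
c|\xi|^2-C\le V\le C\jb{\xi}^2,\qquad|\nabla V|^2\le2K(V-\min V)\le C\jb{\xi}^2,
\]
and $|\nabla V|\to\infty$ at infinity. By~\eqref{eq:stat}, $D(0)\le\E|\widehat X|\le\E|X|$. Hence $D\le C\jb{\xi}$, and $e_2=e_2(\Gamma)$ is bounded. We may therefore assume that $s<\kappa$. Fix $\alpha\in(0,\frac13)$ such that $\kappa<\frac2{1-\alpha}$.

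\smallskip
\noindent{\sc Step 1} (a weighted estimate). For a small $\delta>0$, let $T$ be the minimum of $V$ on the non-empty closed set $Z=\{D\ge\delta\jb{\xi}^{-2}\}$. It is attained at some point $\xi_0$. Set
\[
g=\exp\big(\alpha\min(V,T-1)\big),\qquad v=g\,\nabla V .
\]
The identity~\eqref{eq:id} extends to $v$ by truncation, since $v$ and $\nabla v$ have polynomial growth. First,
\[
\dv(\rho v)\le\rho\,g\,\big((\alpha-1)|\nabla V|^2+dK\big).
\]
Next, we claim that, for some $\alpha'$ which tends to $\alpha$ as $\delta\to0$,
\begin{equation}\label{eq:incr}
\big(\xi-\widehat\xi,\,v(\xi)-v(\widehat\xi\,)\big)\le D(\xi)^2g(\xi)\big(\alpha'|\nabla V(\xi)|^2+C\big).
\end{equation}
If $V>T-1$ on $[\widehat\xi,\xi]$, then $g$ is constant on this segment and~\eqref{eq:incr} follows from $\nabla^2V\le KI$.

Otherwise, let $y$ be a point of the segment with $V(y)\le T-1$. On the ball $B(y,4\delta\jb{y}^{-2})$, the oscillations of $V$ and $\nabla V$ are at most $C\delta$. For small $\delta$ this ball misses $Z$, so $D\le2\delta\jb{y}^{-2}$ on it. By~\eqref{eq:seg}, it contains the whole segment. For a unit vector $z$, the derivative of $(z,v)$ in the direction $z$ is at most $g\,(\alpha|\nabla V|^2+K)$. Integrating along the segment gives~\eqref{eq:incr}.

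Fix $\delta$ so that $c_1:=1-\alpha-2\alpha'>0$. Then~\eqref{eq:id} yields $\int D^2g\,(C-c_1|\nabla V|^2)\,d\mu\ge0$, whence
\begin{equation}\label{eq:weight}
\int D^2g\,d\mu\le\int D^2g\,\big(C+1-c_1|\nabla V|^2\big)_+d\mu\le C'e_2^2 .
\end{equation}
The last inequality holds because $g\le e^{\alpha V}$ and the positive part is supported in a fixed compact set.

\smallskip
\noindent{\sc Step 2} (proof of $(b)$). Restrict the left side of~\eqref{eq:weight} to $B(\xi_0,\frac\delta2\jb{\xi_0}^{-2})$. This gives
\[
\jb{\xi_0}^{-2(d+2)}e^{-(1-\alpha)T}\le Ce_2^2 .
\]
Since $\jb{\xi_0}^2\le C(1+|T|)$, $T\ge\min V$ and $1-\alpha<2/\kappa$, we obtain $e^{-T}\le Ce_2^\kappa$. Points where $\rho>e^{-T}$ are not in $Z$, which proves $(b)$.

\smallskip
\noindent{\sc Step 3} (proof of $(a)$). In the tail,
\[
\int_{\{V\ge T-1\}}D^sd\mu\le Ce^{-sT/\kappa}\int\jb{\xi}^se^{-(1-s/\kappa)V}d\xi\le Ce_2^s .
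\]
Let $r(a)=c/\jb{a}$, with $c\le\frac12$ so small that $|\nabla V|\le1/r(a)$ on $B(a,6r(a))$. If $V(a)\le T$, then $g\rho\ge c'e^{-(1-\alpha)V(a)}$ on that ball. As $s<3<s_d$, Theorem~\ref{thm:main}$(a)$ and~\eqref{eq:weight} give
\[
[D]_{s,B(a,r(a))}^s\le C\big(\jb{a}^de^{(1-\alpha)V(a)}e_2^2\big)^{s/2}.
\]
Multiply by $\rho(a)$ and integrate over $\{V(a)\le T\}$. The right side is at most $Ce_2^s$, because $(1-\alpha)s/2<1$. The left side is at least a constant times $\int_{\{V\le T-1\}}D^sd\mu$, by Fubini's theorem: for each such $\xi$, keep only the centers $a\in B(\xi,r(\xi)/2)$.

\smallskip
\noindent{\sc Step 4} (proof of $(c)$). Let $G_n$ be an optimal quadratic grid of size $n$ for ${\cal N}(0;1)$. We use three known facts. By Zador's theorem, $e_2(G_n)\asymp1/n$. By~\cite[Theorem 1]{GLP}, $n\,e_3(G_n)\to\infty$. By~\cite{PS}, $\max G_n\sim\sqrt{6\log n}$.

The product grid $\Gamma_n=G_n^d$ is stationary for ${\cal N}(0;I_d)$, with $e_2(\Gamma_n)=\sqrt d\,e_2(G_n)$ and $e_3(\Gamma_n)\ge e_3(G_n)$. So $(a)$ fails for $s=3$. At the point $\xi=(2+\max G_n,0,\dots,0)$, we have $D(\xi)\ge2$ and $\rho(\xi)=n^{-3+o(1)}$. So $(b)$ fails for $\kappa>3$.
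\end{proof}

\noindent{\bf Provisional remarks.} The sharpness statements concern the class of all stationary grids. We do not claim that the extremal grids attract an open set of starting grids, and local minima may obey better estimates. We also leave open whether the estimates of Section~\ref{sec:2} hold up to the boundary of an arbitrary convex support.

\section{Appendix: construction of the test functions}

We prove Proposition~\ref{pro:test}. As in~\cite{KT,GRS}, the test function solves an auxiliary equation of Hessian type. To estimate it, we count critical points of a given index, an idea due to \v Sver\'ak~\cite{Sve}. We then integrate against a power of a scale parameter, which is the way Baernstein and Montgomery-Smith~\cite{BM} obtain Burkholder's function.

Let $n=2$ if $d\le3$ and $n=3$ if $d\ge4$, so that $n-1\le k_d<n$. By H\"older's inequality, we may assume that $k<n$. Fix $k_0\in(k_d,k)$. Constants depend on $d$ and $k$, and $\int_{\mathbb T}$ denotes the mean over a period.

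For a symmetric matrix $M$, set
\[
P_d(t)=\det(tI-M),\qquad P_{j-1}=P_j'/j .
\]
These polynomials are monic and real-rooted. Their roots interlace and have the same mean $\bar\lambda=\frac1d\tr M$. For $n\le j\le d$, let $\theta_j$ be the $(n-1)$-th largest root of $P_j$. We write $\tau\le\theta$ for the two smallest roots of $P_n$, so that $\theta=\theta_n$. Finally, we set
\[
\Phi(M)=\bar\lambda-\frac{k_0-1}{n-1}(\bar\lambda-\tau),\qquad\Psi(M)=\frac{\theta+\tau}2 .
\]
By G\aa rding's theorem on hyperbolic polynomials~\cite{Gar}, the smallest root of $P_n$ is a concave function of $M$ and the largest root is a convex one. Hence $\Phi$ and $\Psi$ are concave. They are positively homogeneous and lie between $\lambda_{\min}(M)$ and $\bar\lambda$, so they are non-decreasing in $M$. Adding $mI$ to $M$ adds $m$ to both.

\begin{Lem}\label{lem:alg}
If $\Phi(M)\ge0$, then $|M|\le C\bar\lambda$ and $\cP(M)\ge\Phi(M)+c_0|M|$.
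\end{Lem}

\begin{proof}
Let $j\ge3$, let $\lambda_1\ge\dots\ge\lambda_j$ be the roots of $P_j$, and let $\lambda'$ be the smallest root of $P_{j-1}$. If $\lambda'>\lambda_j$, the Cauchy--Schwarz inequality gives
\[
\frac1{\lambda'-\lambda_j}=\sum_{i<j}\frac1{\lambda_i-\lambda'}\ge\frac{(j-1)^2}{j(\bar\lambda-\lambda')+\lambda'-\lambda_j}.
\]
Thus $\bar\lambda-\lambda_j\le\frac{j-1}{j-2}(\bar\lambda-\lambda')$, which is also true if $\lambda'=\lambda_j$. By induction,
\[
\bar\lambda-\lambda_{\min}(M)\le\frac{d-1}{n-1}(\bar\lambda-\tau)=\frac{d-1}{k_0-1}(\bar\lambda-\Phi).
\]
This gives $|M|\le C\bar\lambda$, and also
\[
\cP(M)\ge\Big(d+2-\frac{2(d-1)}{k_0-1}\Big)\bar\lambda+\frac{2(d-1)}{k_0-1}\,\Phi .
\]
The first coefficient is positive because $k_0>k_d$, and the second is at least $1$.
\end{proof}

Write $P_j(t)=\sum_ic_{j,i}t^i$. Since $k$ is not an integer, we can define, for $t>0$,
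\[
J_j(t)=(-1)^{n-1}\sum_ic_{j,i}\,\frac{t^{k-j+i}}{k-j+i}.
\]
Comparing coefficients, we find
\begin{equation}\label{eq:J}
J_j'(t)=(-1)^{n-1}t^{k-j-1}P_j(t),\qquad(k-j)J_j(t)+jJ_{j-1}(t)=(-1)^{n-1}t^{k-j}P_j(t).
\end{equation}
When $\theta>0$, we set $H(M)=J_n(\theta)$.

\begin{Lem}\label{lem:point}
We have $H(mI)=c\,m^k$ for $m>0$, with $c>0$. If $\Phi(M)\ge0$ and $\Psi(M)>0$, then
\[
H(M)\le C\min\big(\Phi^k,\ \Psi^{k-1}\bar\lambda\big).
\]
\end{Lem}

\begin{proof}
Set
\[
\Lambda=(n-k)\bar\lambda+(k-1)\tau=\frac{n-1}{k_0-1}\big((k-1)\Phi-(k-k_0)\bar\lambda\big).
\]
By Lemma~\ref{lem:alg}, $\Lambda\le0$ unless $|M|\le C\Phi$.

If $n=2$, then~\eqref{eq:J} gives $H=\frac{2\,\theta^{k-1}\Lambda}{k(k-1)(2-k)}$. The claims follow, since $\Phi\le\Psi=\bar\lambda$.

If $n=3$, let $u=3\bar\lambda-2\theta-\tau\ge0$ be the gap between the two largest roots of $P_3$. Then $P_2(\theta)=-u(\theta-\tau)/3$, and~\eqref{eq:J} gives $H=\frac{\theta^{k-2}Q}{k(k-1)(k-2)(3-k)}$, where
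\begin{align*}
Q&=6\theta\big(k\bar\lambda-(k-1)\theta\big)-k(k-1)\,u\,(\theta-\tau)\\
&=\tfrac32\Lambda\big(2\theta+(k-1)u\big)-\tfrac12(k-1)(3-k)u^2\\
&=2\theta\big(2k\Psi-(2k-3)\theta\big)+2ku\big((k-1)\Psi-(k-2)\theta\big).
\end{align*}
For $M=mI$ we get $Q=6m^2$. By the second line, $Q\le0$ unless $|M|\le C\Phi$, and in that case $H\le C\Phi^k$. By the third line, $Q\le0$ unless $\theta\le C\Psi$, and in that case $H\le C\Psi^{k-1}\bar\lambda$.
\end{proof}

\begin{Lem}\label{lem:morse}
Let $m>0$, let $\phi\in C^{1,1}$ be periodic, and set $M=mI+\nabla^2\phi$. If $\theta$ is bounded below by a positive constant a.e., then $\int_{\mathbb T}H(M)\ge H(mI)$.
\end{Lem}

\begin{proof}
{\sc Step 1.} We show that, for every $t\ne m$,
\begin{equation}\label{eq:morse}
(-1)^{n-1}\int_{\mathbb T}P_d(t)\,\1_{\{t>\theta_d\}}\le(-1)^{n-1}(t-m)_+^d .
\end{equation}
The integrand is a continuous function of $M$, so by mollification we may assume that $\phi$ is smooth. The function
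\[
g_y(x)=\tfrac{t-m}2|x|^2-\phi(x)-(y,x)
\]
has Hessian $tI-M$. By Sard's theorem, for a.e. $y$ it is a Morse function with finitely many critical points. Let $\nu_i(y)$ be the number of those of index $i$. It is periodic in $y$. By the area formula, the mean of $|P_d(t)|\1_{\{tI-M\text{ has index }i\}}$ equals $|t-m|^d$ times the mean of $\nu_i$. Hence $\int_{\mathbb T}P_d(t)\1_{\{t>\theta_d\}}$ equals $|t-m|^d$ times the mean of $\nu_0$ if $n=2$, and of $\nu_0-\nu_1$ if $n=3$.

If $t>m$, then $g_y$ is coercive. The Morse inequalities~\cite{Mil} read $\sum_i\nu_iz^i=1+(1+z)R(z)$, where $R$ has non-negative coefficients. Hence $\nu_0\ge1$ and $\nu_0-\nu_1\le1$. If $t<m$, the same relation for $-g_y$, read in degrees $d$ and $d-1$, gives $0\le\nu_0\le\nu_1$. This proves~\eqref{eq:morse}.

\smallskip
\noindent{\sc Step 2.} Denote by $J_j^0$ the function $J_j$ associated with the matrix $mI$. Let $L$ be an upper bound for $m$ and $\theta_d$. Since $\theta_d\ge\theta>0$, \eqref{eq:J} gives
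\[
J_d(\theta_d)=J_d(L)-(-1)^{n-1}\int_0^Lt^{k-d-1}P_d(t)\,\1_{\{t>\theta_d\}}\,dt .
\]
The determinant is a null Lagrangian, so $\int_{\mathbb T}P_d(t)=(t-m)^d$ for all $t$. Hence $\int_{\mathbb T}J_d(L)=J_d^0(L)$. Taking means and using~\eqref{eq:morse}, we get $\int_{\mathbb T}J_d(\theta_d)\ge J_d^0(m)$.

\smallskip
\noindent{\sc Step 3.} Let $n<j\le d$. By interlacing, $0<\theta_{j-1}\le\theta_j$ and $(-1)^{n-1}P_{j-1}\le0$ on $[\theta_{j-1},\theta_j]$. By~\eqref{eq:J},
\[
J_j(\theta_j)=\frac j{j-k}\,J_{j-1}(\theta_j)\le\frac j{j-k}\,J_{j-1}(\theta_{j-1}),
\]
with equality for the matrix $mI$. Iterating from $j=d$ down to $j=n+1$ and using Step~2 completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:test}]
We may assume that $\varepsilon:=\|f\|_k>0$. For $\gamma>0$, the degenerate elliptic equation
\[
\gamma\phi=\min\big\{\Phi(\nabla^2\phi)-f,\ \Psi(\nabla^2\phi)\big\}
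\]
satisfies the comparison principle and has a unique periodic viscosity solution~\cite{CIL}. Comparison with constants and with translates of $\phi$ shows that $\gamma\phi$ is bounded and Lipschitz, uniformly in $\gamma$. By concavity of $\Phi$ and $\Psi$, the function
\[
\tfrac12\big(\phi(\cdot+h)+\phi(\cdot-h)\big)-\gamma^{-1}\|\nabla^2f\|_\infty|h|^2
\]
is a subsolution. So it lies below $\phi$, which is therefore semiconcave. Since $\Psi\le\bar\lambda$, we also have $\Delta\phi\ge d\gamma\phi$. Hence $\phi\in C^{1,1}$, and the equation holds a.e.

The function $\Delta\phi$ has mean zero and is bounded below uniformly in $\gamma$, so it is bounded in $L^1$. Every uniform limit of $\gamma\phi$ as $\gamma\to0$ is thus harmonic and periodic, hence constant. By Ascoli's theorem, we can fix $\gamma$ and $m\in\R$ such that $\frac\varepsilon2\le\gamma\phi+m\le\varepsilon$. Then $M=mI+\nabla^2\phi$ satisfies
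\[
\frac\varepsilon2\le\min\big\{\Phi(M)-f,\ \Psi(M)\big\}\le\varepsilon\quad\mbox{a.e.}
\]
Lemma~\ref{lem:alg} gives $\cP(M)\ge f+c_0|M|$. Moreover $\theta\ge\Psi\ge\frac\varepsilon2$ and $m=\int_{\mathbb T}\bar\lambda>0$. At a.e. point, either $\Phi\le f+\varepsilon$ or $\Psi\le\varepsilon$. By Lemmas~\ref{lem:point} and~\ref{lem:morse},
\[
c\,m^k\le\int_{\mathbb T}H(M)\le C\int_{\mathbb T}\big((f+\varepsilon)^k+\varepsilon^{k-1}\bar\lambda\big)\le C\varepsilon^k+C\varepsilon^{k-1}m .
\]
Therefore $m\le C\varepsilon$.

It remains to bound the gradient. We have
\[
\dv\big(|\nabla\phi|^2\nabla\phi\big)\ge|\nabla\phi|^2\,\cP(\nabla^2\phi)\ge|\nabla\phi|^2\big(c_0|M|-(d+2)m\big),
\]
and the left side has mean zero. Furthermore, $\partial_i\phi$ vanishes somewhere in each period of every line parallel to the $i$-th axis. Integrating the derivative of $|\partial_i\phi|^3$ along these lines, we obtain
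\[
\int_{\mathbb T}|\nabla\phi|^3\le C\int_{\mathbb T}|\nabla\phi|^2|\nabla^2\phi|\le Cm\int_{\mathbb T}|\nabla\phi|^2 .
\]
H\"older's inequality now gives $\|\nabla\phi\|_3\le Cm$.
\end{proof}

\end{document}
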